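# Quantum Next-State Samples Provide Exponential Improvement in Low-Rank Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which the environment gives the agent copies of the next-state superposition $\sum_{s'}\sqrt{P(s'|s,a)}\,|s'\rangle$, but no preparation unitary or inverse. Such copies do not speed up mean estimation. We show that they give an exponential advantage of another kind: they remove the need for a known representation.

In every MDP of rank $d$, with $A$ actions, horizon $H$ and completely unknown features, a quantum agent learns to compete with any finite policy class $\Pi$ from $\mathrm{poly}(d,A,H,\log|\Pi|,1/\epsilon)$ episodes and copies. If it receives the copies before acting, it competes with the optimal policy and needs no function class at all. For Block MDPs, one copy per step suffices to compete with $\Pi$. None of these bounds depends on the number of states. Classical agents need $\Omega(A^{H-1})$ episodes already at rank two. The main tool is a representation theorem: every Bellman backup of every rank-$d$ MDP is a function of the next-state superposition, taken from one universal class of complexity $\mathrm{poly}(d)$.

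## 1. Introduction

Quantum algorithms for *Reinforcement Learning* (RL) can reduce regret over $K$ episodes from $\sqrt K$ to $\mathrm{polylog}\,K$ (Ganguly et al., 2023; Zhong et al., 2024). This gain comes from quantum mean estimation, so it is quadratic when measured by the number of episodes needed to find a good policy. The bounds also depend polynomially on the number of states, or assume known features. They accelerate learning on problems that are already classically tractable.

The architecture of Ganguly et al. (2023) suggests a different source of advantage. Their agent follows a classical trajectory, and the environment also supplies copies of the next-state superposition. They use these to estimate transition probabilities one at a time. But copies can also be *compared with each other*. A swap test measures the similarity of two next-state distributions at a cost independent of the number of states, which classical samples cannot do. This raises the question:

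*Can copies of the next-state superposition make a standard, classically intractable class of RL problems learnable?*

We show that they can, for all low-rank *Markov Decision Processes* (MDPs). The difficulty is that swap tests see only the geometry of the vectors $\sqrt{P(\cdot|s,a)}$, and taking square roots destroys low rank. We prove that a $d$-dimensional projection of $\sqrt{P(\cdot|s,a)}$ still determines the hidden features, through the gradient of a strongly convex function. The possible convex functions form a family of small metric entropy, so the agent can search over all of them.

Our contributions are as follows.

1. We prove a universal representation theorem for low-rank Bellman backups (Lemmas 4 and 5).
2. We give an algorithm, Q-OLIVE, with polynomial sample complexity and sublinear regret against an arbitrary finite policy class in every low-rank MDP (Theorem 1).
3. When copies arrive before the action is chosen, we compete with the optimal policy using no function class (Theorem 2). This gives an exponential query speedup for planning (Corollary 1).
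4. For Block MDPs, we need only one copy per step and one stored quantum register (Theorem 3).
5. We show that classical agents need exponentially many episodes for these tasks. On one family, the regret is $\mathrm{poly}(A,H,\log K)$ with a single copy per step and $\Omega(\min\{K,A^{H-1}\})$ classically (Section 6).

These results concern episodes and copies. We do not bound the running time of the classical optimization steps.

Section 2 reviews earlier work, Section 3 states the model, and Section 4 gives the algorithm. Section 5 proves the upper bounds, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Background and Related Work

**Classical reinforcement learning:** Low-rank MDPs are learnable when the features are known (Jin et al., 2020) or come from a small known class (Agarwal et al., 2020). With only a policy class, Sekhari et al. (2021) showed that the sample complexity is exponential in the rank, even for time-homogeneous dynamics. Krishnamurthy et al. (2025) proved a $2^{\Omega(H)}$ lower bound for Block MDPs with a generative model. Their positive result for Block MDPs needs both a local simulator and an exploratory reset distribution. With no function class, sparse sampling (Kearns et al., 2002) plans at a cost exponential in $H$.

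Our exploration loop follows OLIVE (Jiang et al., 2017) and its bilinear form (Du et al., 2021). The residual test used for Theorem 2 follows Antos et al. (2008) and Jin et al. (2021). Those methods are given a suitable value class. Here we construct one from the quantum feedback.

**Quantum samples:** Aharonov and Ta-Shma (2003) observed that the states $\sum_s\sqrt{p(s)}|s\rangle$ allow distributions to be compared efficiently. Our only quantum operation is the swap test.

**Lemma 1 (Swap test; Buhrman et al., 2001).** *Let $\psi,\psi'$ be unit vectors with nonnegative entries. A swap test consumes one copy of each and returns a sign with mean $\langle\psi,\psi'\rangle^2$. Hence $\lceil2\xi^{-4}\log(2/\delta)\rceil$ tests estimate $\langle\psi,\psi'\rangle$ within $\xi$ with probability at least $1-\delta$.*

The second statement follows from Hoeffding's inequality and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$.

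**Uniform convergence:** Throughout, $C$ denotes a sufficiently large absolute constant. The next lemma is the standard combination of symmetrization, bounded differences and Dudley's entropy integral (Wainwright, 2019, Chapters 4–5).

**Lemma 2.** *Let $\mathcal F$ be a class of functions into $[-1,1]$, and let $a,c\ge1$. Suppose that for every sample and every $\xi\in(0,1]$, the class has a $\xi$-cover in the empirical $L^2$ norm of log-size at most $a\log^2(2c/\xi)/\xi^2$. Then for $n$ i.i.d. samples, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}|\widehat{\mathbb E}f-\mathbb Ef|\le C\,\frac{\sqrt a\log^2(2cn)+\sqrt{\log(2/\delta)}}{\sqrt n}.$$

We also use Sudakov's inequality from the same reference: a Euclidean set of Gaussian width $w$ has a $t$-cover of log-size at most $Cw^2/t^2$.

**Quantum reinforcement learning:** Zhong et al. (2024) obtain logarithmic regret for tabular and linear mixture MDPs from transition oracles and their inverses. Quantum planners with a generative model (Wang et al., 2021; Ambainis et al., 2025; Doriguello, 2026) give polynomial speedups, with query counts linear in the number of states. Dunjko et al. (2017) obtained exponential separations in environments built to encode quantum oracle problems. Our upper bounds hold for every low-rank MDP.

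## 3. Problem Formulation

We consider an unknown MDP $(\mathcal S,\mathcal A,H,\{P_h\},\{r_h\})$ with $S$ states, $A$ actions, steps $h=0,\dots,H-1$, rewards $r_h(s,a)\in[0,1]$ and a fixed start state $s_0$. We write $(P_hV)(s,a)=\sum_{s'}P_h(s'|s,a)V(s')$. The value functions $V_h^\pi$ and $V_h^*$ are defined as usual, and $V^\pi=V_0^\pi(s_0)$, $V^*=V_0^*(s_0)$. The *next-state superposition* is the unit vector
$$\psi_h(s,a)=\sum_{s'}\sqrt{P_h(s'|s,a)}\,|s'\rangle\in\mathbb R^S .$$

**Definition 1.** The MDP has *rank at most $d$* if each $SA\times S$ matrix $P_h$ has rank at most $d$. It has *amplitude rank at most $D$* if, for each $h$, the vectors $\psi_h(s,a)$ span a space of dimension at most $D$.

The agent knows $d$ (or $D$) but nothing about the factorization. We assume $d\le S$, since otherwise $d$ can be replaced by $S$.

In a Block MDP with $D$ latent states per step, $P_h(\cdot|s,a)=\sum_z p_h(z|s,a)q_z$, where the emission distributions $q_z$ have disjoint supports. Then $\psi_h(s,a)=\sum_z\sqrt{p_h(z|s,a)}\sqrt{q_z}$, so the amplitude rank is at most $D$. In general, the rank does not bound the amplitude rank.

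We consider two kinds of feedback.

- **Trajectory feedback.** After playing $a_h$ in $s_h$, the agent receives $r_h(s_h,a_h)$, the next state $s_{h+1}$, and $m$ copies of $\psi_h(s_h,a_h)$. This is the multiple-copy environment described by Ganguly et al. (2023).
- **Preview feedback.** Before acting in $s_h$, the agent receives $r_h(s_h,a)$ and $m$ copies of $\psi_h(s_h,a)$ for every action $a$. It then acts and observes $s_{h+1}$.

The copies are unentangled with the environment and may be stored. The regret against a benchmark value $v$ is
$$\mathrm{Regret}(v)=\mathbb E\Big[Kv-\sum_{k=1}^{K}\sum_{h=0}^{H-1}r_h(s_h^k,a_h^k)\Big].$$
Under trajectory feedback, the agent is given a finite class $\Pi$ of deterministic policies, and $v=V^\Pi:=\max_{\pi\in\Pi}V^\pi$. The class need not contain an optimal policy. Under preview feedback, $v=V^*$.

In Section 4 and in the proofs of Section 5, we divide rewards by $H$, so that all values lie in $[0,1]$. The theorems are stated in the original units. We put $\ell=\log(2dAHK)$, and $\tilde O$ hides powers of $\ell$.

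## 4. Algorithmic Framework

Set $J=\lceil5dH\ell\rceil$ and $\gamma=1/(4\sqrt{dK})$. Let $\bar N=K$ under trajectory feedback and $\bar N=KA$ under preview feedback.

**Coordinates from swap tests.** Fix a step $h$, and suppose the agent has stored copies of $\psi_1,\dots,\psi_N$ from this step, where $N\le\bar N$. By Lemma 1, it estimates each overlap within $\gamma^2/(3\bar N)$, with failure probability $1/(HA^2K^3)$. This gives a symmetric estimate $\widehat M$ of the Gram matrix.

For a superposition $\psi$ received at step $h$, let $\hat k\in\mathbb R^N$ list its estimated overlaps with the stored ones. If $\psi$ is itself stored, $\hat k$ is a column of $\widehat M$. The *coordinates* of $\psi$ are
$$\hat\psi=\big(\widehat M+\tfrac23\gamma^2I\big)^{-1/2}\hat k.\tag{1}$$
This is a regularized Nyström map (Williams and Seeger, 2001). Each pair of received superpositions is compared at most twice, once for acting and once for $\widehat M$. It therefore suffices to have
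$$m=O(d^4K^4\bar N^5\ell).\tag{2}$$

**The universal class.** Let $\mathcal U$ be the set of finitely supported distributions $\eta$ on $\{u\in\mathbb R^d:\|u\|^2=d\}$ with $\mathbb E_\eta uu^\top=I$. Let $B=\{\phi\in\mathbb R^d:\|\phi\|\le\sqrt d\}$, and define
$$\Phi_\eta(\phi)=\tfrac23\,\mathbb E_\eta|\langle\phi,u\rangle|^{3/2},\qquad \Gamma_\eta(y)=\arg\min_{\phi\in B}\{\Phi_\eta(\phi)-\langle y,\phi\rangle\}.$$
The minimizer is unique by Eq. (6) below. For a Euclidean space $E$, define
$$\mathcal G(E)=\Big\{z\mapsto\mathrm{clip}_{[0,1]}\langle\theta,\Gamma_\eta(Lz)\rangle:\ \|\theta\|\le1,\ \eta\in\mathcal U,\ L:E\to\mathbb R^d\text{ linear},\ \|L\|_{\rm op}\le1\Big\}.$$
This class does not depend on the MDP. If $T:E\to E'$ is a linear contraction and $g\in\mathcal G(E')$, then $g\circ T\in\mathcal G(E)$.

**Optimistic selection.** *Batch $(i,h)$* consists of $n$ episodes that follow the policy $\pi^i$ before step $h$ and act uniformly at random from step $h$ on. Within an episode, $\hat\psi_h$ denotes the coordinates of $\psi_h(s_h,a_h)$. In round $j$ the agent searches over functions $\hat g_0,\dots,\hat g_{H-1}$, where $\hat g_h\in\mathcal G(\mathbb R^N)$ and $N$ is the number of superpositions stored at step $h$. Terms with index $H$ are zero.

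Under trajectory feedback, it also searches over $\pi\in\Pi$. Let $I_{i,h}(\pi)$ be the episodes of batch $(i,h)$ whose actions agree with $\pi$ at steps $h$ and $h+1$ (only at step $h$ if $h=H-1$). The agent maximizes $r_0(s_0,\pi_0(s_0))+\hat g_0(\hat\psi_0(s_0,\pi_0(s_0)))$ subject to
$$\Big|\operatorname*{avg}_{I_{i,h}(\pi)}\big[\hat g_h(\hat\psi_h)-r_{h+1}-\hat g_{h+1}(\hat\psi_{h+1})\big]\Big|\le\alpha\qquad\text{for all }i<j\text{ and all }h.\tag{3}$$
The selected policy is $\pi^j$.

Under preview feedback, let $\widehat W_h(s)=\min\{1,\max_a[r_h(s,a)+\hat g_h(\hat\psi_h(s,a))]\}$. The agent maximizes $\widehat W_0(s_0)$ subject to
$$\sup_{\hat g'\in\mathcal G(\mathbb R^N)}\ \operatorname*{avg}_{\text{batch }(i,h)}\Big[(\hat g_h-\hat g')(\hat\psi_h)\cdot\big(\hat g_h(\hat\psi_h)-\widehat W_{h+1}(s_{h+1})\big)\Big]\le\beta\qquad\text{for all }i<j\text{ and all }h.\tag{4}$$
The policy $\pi^j$ computes the coordinates (1) of each previewed superposition by fresh swap tests against the round-$j$ store. It then plays an action maximizing $r_h+\hat g_h$. Since it uses fresh copies each time, $\pi^j$ is a randomized Markov policy.

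The batch size $n$ and the thresholds $\alpha,\beta$ are set in Section 5.

> **Algorithm 1: Q-OLIVE**
>
> 1. Play each action once in $s_0$ and store the feedback.
> 2. For $j=1,\dots,J$:
>    - (a) Compute the coordinates (1) of all stored superpositions.
>    - (b) Solve the problem constrained by (3) or (4) to within $1/\sqrt K$, obtaining $\pi^j$.
>    - (c) For each $h$, collect batch $(j,h)$ and store its feedback.
>    - (d) Estimate $V^{\pi^j}$ by running $\pi^j$ for $n$ more episodes.
> 3. In all remaining episodes, play the $\pi^j$ with the largest estimate.

If (1) is undefined or the constraints are infeasible, the agent acts arbitrarily. This happens only on the failure events of the analysis.

## 5. Regret Results for the Proposed Algorithm

### 5.1 Main Results: Regret Bounds for Q-OLIVE

**Theorem 1.** *In every MDP of rank at most $d$, with trajectory feedback and $m=\mathrm{poly}(d,K,\ell)$ as in (2), Q-OLIVE satisfies*
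$$\mathrm{Regret}(V^\Pi)\le\tilde O\Big(H^{7/3}(dAK)^{2/3}(d^4+\log|\Pi|)^{1/3}\Big).$$
*Tuned to accuracy $\epsilon$, it finds a policy in $\Pi$ of value at least $V^\Pi-\epsilon$ in $\tilde O\big(d^2A^2H^6(d^4+\log|\Pi|)/\epsilon^2\big)$ episodes.*

**Theorem 2.** *In every MDP of rank at most $d$, with preview feedback and $m=\mathrm{poly}(d,A,K,\ell)$ as in (2), Q-OLIVE satisfies*
$$\mathrm{Regret}(V^*)\le\tilde O\big(H^{11/5}d^{7/5}A^{3/5}K^{4/5}\big).$$
*Tuned to accuracy $\epsilon$, it finds a policy of value at least $V^*-\epsilon$ in $\tilde O(d^7A^3H^{10}/\epsilon^4)$ episodes.*

**Theorem 3.** *In every MDP of amplitude rank at most $D$, with trajectory feedback and $m=1$, a variant of Q-OLIVE satisfies*
$$\mathrm{Regret}(V^\Pi)\le\tilde O\big(\mathrm{poly}(D,A,H)\,K^{4/5}\log^{1/5}(2|\Pi|)\big).$$
*Tuned to accuracy $\epsilon$, it finds a policy in $\Pi$ of value at least $V^\Pi-\epsilon$ in $\tilde O(\mathrm{poly}(D,A,H)\log(2|\Pi|)/\epsilon^4)$ episodes. It stores one copy at a time.*

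In each theorem, the statement about $\epsilon\in(0,1)$ holds with probability $1-O(1/K)$, provided that the stated number of episodes is at most $K$.

**Corollary 1.** *Given the rewards and the oracles $|s,a\rangle|0\rangle\mapsto|s,a\rangle|\psi_h(s,a)\rangle$ of an MDP of rank at most $d$, one can estimate $V^*$ within $\epsilon$, with probability $2/3$, from $\mathrm{poly}(d,A,H,1/\epsilon)$ forward calls.*

We first show that $\mathcal G$ contains all Bellman backups (Section 5.2) and has small entropy (Section 5.3). We then control the coordinates (Section 5.4) and the number of rounds (Section 5.5). The theorems are proved in Sections 5.6–5.8.

### 5.2 Universal Representation of Bellman Backups

We begin with the change of density of Lewis (1978), and include its short proof.

**Lemma 3.** *Let $F\subseteq\mathbb R^S$ be a subspace of dimension $d$. There are a distribution $\nu$ on $\mathcal S$ and vectors $u(s)\in\mathbb R^d$, with $\|u(s)\|^2=d$ and $\mathbb E_\nu uu^\top=I$, such that every probability vector $p\in F$ has the form $p(s)=\nu(s)\langle\phi_p,u(s)\rangle$ with $\phi_p\in B$.*

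*Proof.* Consider $S\times d$ matrices $X$ whose columns lie in $F$ and whose rows $b(s)$ satisfy $\sum_s\|b(s)\|=\sqrt d$. Choose one maximizing $\det X^\top X$. Its columns form a basis of $F$, and it maximizes the scale-invariant quantity
$$\tfrac12\log\det X^\top X-d\log\sum_s\|b(s)\|.$$
Replace each $b(s)$ by $(I+tZ)b(s)$ and differentiate at $t=0$. Since $Z$ is arbitrary, we get $\sum_sb(s)b(s)^\top/\|b(s)\|=I/\sqrt d$, with the sum taken over nonzero rows.

Put $\nu(s)=\|b(s)\|/\sqrt d$ and $u(s)=\sqrt d\,b(s)/\|b(s)\|$, choosing $u(s)$ arbitrarily on the sphere for zero rows. Then $b(s)=\nu(s)u(s)$ and $\mathbb E_\nu uu^\top=I$.

If $p=X\phi$ is a probability vector, then $\langle\phi,u\rangle$ is nonnegative on the support of $\nu$ and has mean one. Therefore
$$\|\phi\|^2=\mathbb E_\nu\langle\phi,u\rangle^2\le\max_s|\langle\phi,u(s)\rangle|\le\sqrt d\,\|\phi\|,$$
so $\phi\in B$. ∎

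**Lemma 4.** *If $P_h$ has rank at most $d$, then for every $V:\mathcal S\to[0,1]$ there is $g\in\mathcal G(\mathbb R^S)$ such that*
$$(P_hV)(s,a)=g(\psi_h(s,a))\quad\text{for all }(s,a).$$
*Moreover, every member of $\mathcal G(E)$ is $2\sqrt d$-Lipschitz.*

*Proof.* Let $\sigma(t)=\mathrm{sign}(t)\sqrt{|t|}$. Then
$$\nabla\Phi_\eta(\phi)=\mathbb E_\eta\big[u\,\sigma(\langle\phi,u\rangle)\big].\tag{5}$$
For $\phi\in B$ we have $|\langle\phi,u\rangle|\le d$, and $\sigma$ has slope at least $1/(2\sqrt d)$ on $[-d,d]$. Since $\mathbb E_\eta uu^\top=I$, it follows that
$$\langle\nabla\Phi_\eta(\phi)-\nabla\Phi_\eta(\phi'),\phi-\phi'\rangle\ge\frac{\|\phi-\phi'\|^2}{2\sqrt d}\qquad(\phi,\phi'\in B).\tag{6}$$

Let $\phi=\Gamma_\eta(y)$ and $\phi'=\Gamma_{\eta'}(y')$. Adding their first-order optimality conditions gives
$$\langle\nabla\Phi_\eta(\phi)-\nabla\Phi_{\eta'}(\phi'),\phi-\phi'\rangle\le\langle y-y',\phi-\phi'\rangle.$$
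Put $\Delta(\eta,\eta')=\sup_B\|\nabla\Phi_\eta-\nabla\Phi_{\eta'}\|$. Combining the last inequality with (6) yields
$$\|\Gamma_\eta(y)-\Gamma_{\eta'}(y')\|\le2\sqrt d\,\big(\|y-y'\|+\Delta(\eta,\eta')\big).\tag{7}$$
Taking $\eta=\eta'$ proves the Lipschitz claim.

Now apply Lemma 3 to a $d$-dimensional space containing the rows of $P_h$. Let $\eta$ be the law of $u(s)$ under $\nu$, and define
$$Lz=\sum_s\sqrt{\nu(s)}\,z(s)\,u(s).$$
Then $LL^\top=I$, so $L$ is a contraction. For any row $p$ of $P_h$, Eq. (5) gives
$$L\sqrt p=\sum_s\nu(s)\sqrt{\langle\phi_p,u(s)\rangle}\;u(s)=\nabla\Phi_\eta(\phi_p).$$
Thus $\phi_p\in B$ is a stationary point of the convex function $\Phi_\eta-\langle L\sqrt p,\cdot\rangle$, and so $\Gamma_\eta(L\sqrt p)=\phi_p$.

Finally, let $\theta=\mathbb E_\nu[Vu]=L(\sqrt\nu\,V)$. Then $\|\theta\|\le1$ and $\langle\theta,\phi_p\rangle=\sum_sp(s)V(s)\in[0,1]$. ∎

**Interpretation of Lemma 4:** The superposition serves as a feature vector for every low-rank MDP at once. All dependence on the state space is confined to the linear map $L$.

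### 5.3 Metric Entropy of the Universal Class

**Lemma 5.** *For any points $z_1,\dots,z_n$ in the unit ball of $E$ and any $\xi\in(0,1]$, the class $\mathcal G(E)$ has a $\xi$-cover in the empirical $L^2$ norm of log-size at most $Cd^4\log^2(2d/\xi)/\xi^2$.*

*Proof.* By (7), any two members of the class satisfy
$$|g(z)-g'(z)|\le\sqrt d\,\|\theta-\theta'\|+2\sqrt d\,\big(\|Lz-L'z\|+\Delta(\eta,\eta')\big).$$
It therefore suffices to cover each of the three parameters at scale $\tau=\xi/(5\sqrt d)$.

*The vector $\theta$.* The unit ball has a $\tau$-cover of log-size at most $d\log(3/\tau)$.

*The map $L$.* Let $\zeta_1,\dots,\zeta_n$ be independent standard Gaussian vectors in $\mathbb R^d$. The set $\{(Lz_i)_{i\le n}:\|L\|_{\rm op}\le1\}$ has Gaussian width
$$\mathbb E\Big\|\sum_i\zeta_iz_i^\top\Big\|_{\rm nuc}\le\sqrt d\;\mathbb E\Big\|\sum_i\zeta_iz_i^\top\Big\|_F\le d\sqrt n.$$
By Sudakov's inequality, it has a $\tau\sqrt n$-cover of log-size at most $Cd^2/\tau^2$.

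*The distribution $\eta$.* We use Maurey's empirical method (Pisier, 1981). For $\phi\in B$ and $\|w\|\le1$, let $f_{\phi,w}(u)=\langle w,u\rangle\sigma(\langle\phi,u\rangle)$. Then
$$\Delta(\eta,\eta')=\sup_{\phi,w}|\mathbb E_\eta f_{\phi,w}-\mathbb E_{\eta'}f_{\phi,w}|,$$
and this formula defines a pseudometric on all distributions on the sphere. We have $|f_{\phi,w}|\le d$, and $\mathbb E_\eta f_{\phi,w}^2\le d$ for $\eta\in\mathcal U$.

Since $|\sigma(t)-\sigma(t')|\le\sqrt{2|t-t'|}$, moving $\phi$, $w$ and $u$ by at most $\tau^2/(Cd^2)$ changes $f_{\phi,w}(u)$ by at most $\tau/16$. Fix nets of this mesh for the pairs $(\phi,w)$ and for the sphere. Each has log-size $O(d\log(2d/\tau))$.

Draw $t=\lceil Cd^2\log(2d/\tau)/\tau^2\rceil$ independent points from $\eta$. By Bernstein's inequality and a union bound, with positive probability their empirical mean of $f_{\phi,w}$ is within $\tau/4$ of $\mathbb E_\eta f_{\phi,w}$ for every pair in the net. Round these points to the net on the sphere. The resulting empirical distribution is within $\tau/4+3\tau/16<\tau/2$ of $\eta$.

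There are at most $\exp(O(td\log(2d/\tau)))$ such empirical distributions. For each one that lies within $\tau/2$ of a member of $\mathcal U$, pick one such member. This gives a $\tau$-cover of $\mathcal U$ of log-size $O(d^3\log^2(2d/\tau)/\tau^2)$.

Adding the three bounds and substituting for $\tau$ proves the lemma. ∎

**Interpretation of Lemma 5:** General Lipschitz functions of $d$ variables have entropy exponential in $d$. The class $\mathcal G$ is much smaller because $\Phi_\eta$ is an average of functions of one linear form.

### 5.4 Accuracy of the Swap-Test Coordinates

**Lemma 6.** *Let $\gamma>0$, and let $z_1,\dots,z_N\in E$ have Gram matrix $M$. Let $\widehat M$ be symmetric and entrywise within $\gamma^2/(3N)$ of $M$. There is a linear contraction $T:E\to\mathbb R^N$ with two properties.*

1. *$\|T^\top Tz_i-z_i\|\le\gamma$ for all $i$.*
2. *If $z\in E$ and $|\hat k_i-\langle z_i,z\rangle|\le\gamma^2/(3N)$ for all $i$, then the coordinates $\hat z$ given by (1) satisfy $\|\hat z-Tz\|\le\gamma$.*

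*Proof.* Let $\lambda=\gamma^2/3$ and $Zz=(\langle z_i,z\rangle)_i$, so that $M=ZZ^\top$. The matrix $R=\widehat M+2\lambda I$ satisfies $M+\lambda I\preceq R\preceq M+3\lambda I$. Put $T=R^{-1/2}Z$. Then
$$0\preceq I-T^\top T\preceq I-Z^\top(M+3\lambda I)^{-1}Z=3\lambda(Z^\top Z+3\lambda I)^{-1}.$$
So $T$ is a contraction. Since $z_iz_i^\top\preceq Z^\top Z$,
$$\|(I-T^\top T)z_i\|^2\le z_i^\top(I-T^\top T)z_i\le3\lambda=\gamma^2.$$
Finally, $\|\hat z-Tz\|\le\lambda^{-1/2}\|\hat k-Zz\|\le\sqrt{\lambda/N}\le\gamma$. ∎

With $\gamma=1/(4\sqrt{dK})$, the Lipschitz bound of Lemma 4 lets us pass between coordinates and true superpositions in both directions:
$$\hat g\in\mathcal G(\mathbb R^N)\ \Longrightarrow\ g=\hat g\circ T\in\mathcal G(\mathbb R^S),\qquad|\hat g(\hat\psi)-g(\psi)|\le\tfrac1{2\sqrt K},\tag{8}$$
$$g\in\mathcal G(\mathbb R^S)\ \Longrightarrow\ \hat g=g\circ T^\top\in\mathcal G(\mathbb R^N),\qquad|\hat g(\hat\psi)-g(\psi)|\le\tfrac1{\sqrt K}.\tag{9}$$
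Eq. (8) holds for every $\psi$ whose overlaps are accurately estimated. Eq. (9) holds for stored $\psi$. By a union bound, all Gram estimates are accurate with probability at least $1-1/K$.

### 5.5 Residual Summation Bound

The next lemma is the elliptical potential argument, written in Lewis coordinates.

**Lemma 7.** *Let the MDP have rank at most $d$. Let $\pi^1,\dots,\pi^J$ be policies, and let $e_h^j:\mathcal S\to[-b,b]$ satisfy $|\mathbb E^{\pi^i}e_h^j(s_h)|\le\varepsilon$ for all $i<j$ and all $h$. If $J>2dH\log(1+Jb^2/\varepsilon^2)$, then some $j$ satisfies*
$$\sum_{h=0}^{H-1}|\mathbb E^{\pi^j}e_h^j(s_h)|\le\varepsilon\sqrt{JH}.$$

*Proof.* For each $h$, the laws of $s_h$ under all policies lie in one $d$-dimensional space. For $h\ge1$ they are mixtures of rows of $P_{h-1}$, and for $h=0$ they coincide. By Lemma 3,
$$\mathbb E^{\pi^i}e_h^j(s_h)=\langle x_{i,h},w_{j,h}\rangle,$$
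where $\|x_{i,h}\|\le\sqrt d$ and $w_{j,h}=\mathbb E_\nu[e_h^ju]$ has norm at most $b$.

Let $\Lambda_{j,h}=(\varepsilon/b)^2I+\sum_{i<j}x_{i,h}x_{i,h}^\top$ and $t_{j,h}=x_{j,h}^\top\Lambda_{j,h}^{-1}x_{j,h}$. The hypothesis gives $w_{j,h}^\top\Lambda_{j,h}w_{j,h}\le J\varepsilon^2$. Hence $|\langle x_{j,h},w_{j,h}\rangle|\le\varepsilon\sqrt{Jt_{j,h}}$.

Using $\min\{1,t\}\le2\log(1+t)$ and bounding the determinant by the trace,
$$\sum_{j,h}\min\{1,t_{j,h}\}\le2\sum_h\log\frac{\det\Lambda_{J+1,h}}{\det\Lambda_{1,h}}\le2dH\log(1+Jb^2/\varepsilon^2)<J.$$
Some $j$ therefore has $\sum_ht_{j,h}<1$. For this $j$, Cauchy–Schwarz gives $\sum_h\sqrt{t_{j,h}}\le\sqrt H$. ∎

### 5.6 Proof of Theorem 1

Exploration lasts $K_1=A+J(H+1)n$ episodes. Set
$$\alpha=CA\,\big(d^2\ell^2+\sqrt{\log|\Pi|}\big)/\sqrt n.$$
We prove that, in the original units,
$$\mathrm{Regret}(V^\Pi)\le H\big(K_1+5K\alpha\sqrt{JH}+O(1)\big).\tag{10}$$
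This is trivial if $K_1>K$ or $\alpha>1$, so assume otherwise. In particular, $\alpha\ge4/\sqrt K$.

For $\pi\in\Pi$ and $g_0,\dots,g_{H-1}\in\mathcal G(\mathbb R^S)$, set $W_H=0$ and define, with $a=\pi_h(s)$,
$$W_h(s)=r_h(s,a)+g_h(\psi_h(s,a)),\qquad e_h(s)=g_h(\psi_h(s,a))-(P_hW_{h+1})(s,a).$$
Then $|e_h|\le2$, and telescoping along a trajectory of $\pi$ gives
$$W_0(s_0)-V^\pi=\sum_h\mathbb E^\pi e_h(s_h).\tag{11}$$

*Concentration.* Condition on the history before batch $(i,h)$. A uniform action agrees with $\pi$ with probability $1/A$ in every state. Hence $|I_{i,h}(\pi)|\ge n/(2A^2)$, except with probability $e^{-n/(8A^2)}$. Given this index set, its episodes are i.i.d. They follow $\pi^i$ before step $h$ and $\pi$ at steps $h$ and $h+1$.

Apply Lemmas 2 and 5 to the terms $g_h$ and $g_{h+1}$, and Hoeffding's inequality to $r_{h+1}$. Take a union bound over $(i,h,\pi)$. With probability $1-O(1/K)$,
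$$\Big|\operatorname*{avg}_{I_{i,h}(\pi)}[g_h(\psi_h)-r_{h+1}-g_{h+1}(\psi_{h+1})]-\mathbb E^{\pi^i}e_h(s_h)\Big|\le\frac\alpha2\tag{12}$$
simultaneously for all $i,h,\pi,g_h,g_{h+1}$. With probability $1-O(1/K)$, the Gram estimates are also accurate and the value estimates in step 2(d) are within $\alpha$. Assume all these events.

*Optimism.* Let $\pi^\circ$ be a best policy in $\Pi$. By Lemma 4, choose $g_h$ representing $P_hV_{h+1}^{\pi^\circ}$. Then $W_h=V_h^{\pi^\circ}$ and $e_h=0$. Transfer these functions to coordinates by (9). By (12), their residuals in (3) are at most $\alpha/2+2/\sqrt K\le\alpha$. So they are feasible in every round, with objective at least $V^\Pi-1/\sqrt K$.

*Residuals of the selected solution.* Transfer the round-$j$ solution by (8), obtaining $W^j$ and $e^j$. By optimism, (3) and (12),
$$W_0^j(s_0)\ge V^\Pi-\alpha,\qquad|\mathbb E^{\pi^i}e_h^j(s_h)|\le2\alpha\quad(i<j).\tag{13}$$
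Lemma 7 applies with $b=2$ and $\varepsilon=2\alpha$, because $\log(1+J/\alpha^2)\le\log(1+K^2)\le2\ell$. Together with (11), it gives a round $j$ with $V^{\pi^j}\ge V^\Pi-3\alpha\sqrt{JH}$. Step 3 loses at most $2\alpha$ more. The failure events contribute $O(H)$ to the regret, which proves (10).

*Choice of $n$.* Let $\kappa=d^4+\log|\Pi|$. If $K<d^2H^4A^2\kappa$, the claimed regret bound follows from the trivial bound $HK$. Otherwise, substitute $n=\lceil(K^2A^2\kappa/(dH^2))^{1/3}\rceil$ into (10).

For accuracy $\epsilon$, choose the least $n$ with $5H\alpha\sqrt{JH}\le\epsilon$. This gives $K_1=\tilde O(d^2A^2H^6\kappa/\epsilon^2)$. ∎

### 5.7 Proofs of Theorem 2 and Corollary 1

Set $\beta=C\sqrt A\,d^2\ell^2/\sqrt n$ and $\varepsilon=\sqrt{2A\beta}$. As before, we may assume $K_1\le K$ and $\beta\le1$. Then $\beta\ge8/\sqrt K$. For $g_h\in\mathcal G(\mathbb R^S)$, set $W_H=0$ and define
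$$W_h(s)=\min\{1,\max_a[r_h(s,a)+g_h(\psi_h(s,a))]\},\qquad e_h(s)=\max_a\big|g_h(\psi_h(s,a))-(P_hW_{h+1})(s,a)\big|.$$

*Concentration.* Consider the following functions of an episode, with values in $[-1,1]$:
$$f=(g_h-g')(\psi_h)\cdot\big(g_h(\psi_h)-W_{h+1}(s_{h+1})\big),\qquad g_h,g',g_{h+1}\in\mathcal G(\mathbb R^S).$$
A $(\xi/\sqrt A)$-cover of $\mathcal G$ on the $nA$ superpositions previewed at step $h+1$ gives a $\xi$-cover of the functions $W_{h+1}$. So Lemma 2 applies to this class with $a=O(Ad^4)$ and $c=dA$.

With probability $1-O(1/K)$, the average of every such $f$ over every batch is within $\beta/2$ of its mean. Assume this event, accurate Gram estimates, and value estimates within $\beta$. Passing to coordinates by (8) or (9) changes $f$ by at most $4/\sqrt K\le\beta/2$.

*Optimism.* By Lemma 4, choose $g_h$ representing $P_hV_{h+1}^*$. Then $W_h=V_h^*$, and $f$ has mean zero for every $g'$. Transfer the $g_h$ by (9) and each test function $\hat g'$ by (8). This shows that the transferred functions satisfy (4). Hence the selected solution, transferred by (8), has $W_0^j(s_0)\ge V^*-3/\sqrt K$.

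*Residuals of the selected solution.* By Lemma 4 again, some $g'\in\mathcal G(\mathbb R^S)$ represents $P_hW_{h+1}^j$. Transfer it by (9) and use it in (4). For this choice, the mean of $f$ on batch $(i,h)$ is
$$\mathbb E\big[(g_h^j(\psi_h)-(P_hW_{h+1}^j)(s_h,a_h))^2\big],$$
which is therefore at most $2\beta$ for $i<j$. Since $a_h$ is uniform, $\mathbb E^{\pi^i}[e_h^j(s_h)^2]\le2A\beta$. Thus $\mathbb E^{\pi^i}e_h^j(s_h)\le\varepsilon$.

*Value of $\pi^j$.* In any state, the fresh overlap estimates are all accurate with probability at least $1-1/K$. In that case (8) shows that $\pi^j$ maximizes $r_h+g_h^j$ to within $1/\sqrt K$. Otherwise it loses at most $2$. Therefore, for every $s$,
$$W_h^j(s)\le\mathbb E_{a\sim\pi^j}\big[r_h(s,a)+(P_hW_{h+1}^j)(s,a)\big]+e_h^j(s)+3/\sqrt K.$$
Telescoping gives
$$V^*-V^{\pi^j}\le\sum_h\mathbb E^{\pi^j}e_h^j(s_h)+3(H+1)/\sqrt K.$$
Lemma 7 applies with $b=1$, since $J/\varepsilon^2\le K^2$. It follows that the final policy has suboptimality
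$$O(\varepsilon\sqrt{JH})=\tilde O(Hd^{3/2}A^{3/4}n^{-1/4}).$$

*Choice of $n$.* In the original units, the regret is at most
$$H\cdot\tilde O\big(A+dH^2n+KHd^{3/2}A^{3/4}n^{-1/4}\big).$$
The claimed bound is trivial if $K<d^7H^6A^3$. Otherwise it follows by taking $n=\lceil(K^4A^3d^2/H^4)^{1/5}\rceil$. Accuracy $\epsilon$ is reached with $n=\tilde O(d^6A^3H^8/\epsilon^4)$. This proves Theorem 2.

For Corollary 1, take $K$ to be a sufficiently large polynomial in $d,A,H,1/\epsilon$. Preview feedback can be simulated with $KH(Am+1)$ forward calls, by measuring one extra copy at each step to obtain the next state. Output the largest estimate from step 2(d), multiplied by $H$. ∎

### 5.8 Proof of Theorem 3

Let $\rho_h(s,a)=\psi_h(s,a)\psi_h(s,a)^\top$, viewed in the Euclidean space of real symmetric matrices with the Frobenius inner product. The rows of $P_h$ are the diagonals of these matrices, so the MDP has rank at most $d=D^2$.

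Let $Q$ project onto the span of the vectors $\psi_h(s,a)$. For $V:\mathcal S\to[0,1]$,
$$(P_hV)(s,a)=\langle\Theta,\rho_h(s,a)\rangle,\qquad\Theta=Q\,\mathrm{diag}(V)\,Q,\qquad\|\Theta\|_F\le\sqrt D.$$
We can therefore replace $g_h$ in Section 5.6 by a linear function $\langle\Theta_h,\rho_h\rangle$ with $\|\Theta_h\|_F\le\sqrt D$. Eq. (11) still holds, and $|e_h|\le3\sqrt D$.

*Reduction to mean states.* Fix $\pi\in\Pi$. Let $X_{i,h}$, $R_{i,h}$ and $Y_{i,h}$ be the means of $\rho_h$, $r_{h+1}$ and $\rho_{h+1}$ when $\pi^i$ is followed before step $h$ and $\pi$ from then on. By linearity,
$$\mathbb E^{\pi^i}e_h(s_h)=\langle\Theta_h,X_{i,h}\rangle-R_{i,h}-\langle\Theta_{h+1},Y_{i,h}\rangle.\tag{14}$$
Thus each $\Theta_h$ enters the residuals and the objective only through inner products with at most $2J$ matrices. At step $0$, the only such matrix is $\rho_0(s_0,\pi_0(s_0))$.

*Estimating their Gram matrix.* Each of these matrices equals $\mathbb E[w_\pi\rho]$ in an experiment that does not depend on $\pi$. The experiment follows some $\pi^i$ and then acts uniformly, and $w_\pi\in[0,A^2]$ is the importance weight of at most two actions.

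For each pair of matrices at the same step, including equal pairs, run $n$ independent pairs of episodes. In each pair, keep one copy from the first episode and swap-test it against one copy from the second. If the outcome is $\zeta$, then $\zeta w_\pi w'_\pi$ is an unbiased estimate of the required inner product, bounded by $A^4$. The same outcomes serve for all $\pi$.

By Hoeffding's inequality and a union bound, with probability $1-O(1/K)$ all these inner products and all $R_{i,h}$ are estimated within
$$\xi=CA^4\sqrt{(\ell+\log|\Pi|)/n}.$$
Over all rounds this takes $O(A+HJ^2n)$ episodes. We may assume that this is at most $K$ and that $\xi\le1$.

*Selection.* For each $\pi$ and each step, apply Lemma 6 to these matrices, now with $\gamma=\sqrt{6J\xi}$. Replace the matrices by their coordinates, and $\Theta_h$ by a vector $\hat\theta_h$ of norm at most $\sqrt D$. In round $j$, maximize the estimated $W_0(s_0)$ over $(\pi,\hat\theta)$, subject to the estimate of (14) having absolute value at most $\alpha=5\sqrt D\gamma$ for all $i<j$ and all $h$.

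By Lemma 6, the substitution $\hat\theta=T\Theta$ changes each inner product by at most $2\sqrt D\gamma$. Since $\xi\le\gamma$, a best policy in $\Pi$ is feasible. The substitution $\Theta=T^\top\hat\theta$ changes each inner product by at most $\sqrt D\gamma$, so the selected solution satisfies (13).

Lemma 7 applies with $b=3\sqrt D$ and $\varepsilon=2\alpha$, because $Jb^2/\varepsilon^2\le1/\xi\le K$. After steps 2(d) and 3, the suboptimality is
$$O(\alpha\sqrt{JH})=\tilde O\big(\mathrm{poly}(D,A,H)\,(\log(2|\Pi|)/n)^{1/4}\big).$$
This gives the statement about $\epsilon$. The regret bound follows by taking $n=\lceil K^{4/5}\log^{1/5}(2|\Pi|)\rceil$. ∎

## 6. Comparison with Classical Agents

A *classical agent* receives independent samples from $P_h(\cdot|s,a)$ in place of the copies. The next bound uses a combination lock with rich observations, as in Sekhari et al. (2021) and Krishnamurthy et al. (2025). We include a proof that covers our feedback models exactly.

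**Theorem 4.** *Let $A,H,N\ge2$, and let $\Pi$ consist of the $A^H$ fixed action sequences. There is a family of Block MDPs with $N^2$ states, rank and amplitude rank at most two, and $V^*=V^\Pi=1$, with the following properties.*

1. *Suppose $N\ge8(KH(Am+1))^2$. Under either kind of feedback, every classical agent has regret at least $\frac12\min\{K,\lfloor A^{H-1}/4\rfloor\}$ on some member of the family.*
2. *Suppose $N\ge A^{2H}$. No classical algorithm making at most $A^H/8$ generative-model queries distinguishes the family, with probability $2/3$, from a rank-one MDP with $V^*=0$.*

*Proof.* Let $\mathcal S=[N]^2$. Choose an action sequence $a^*$ and functions $f_1,\dots,f_{H-1}:[N]\to[N]$ uniformly at random. Put $G_0=\{s_0\}$ and $G_h=\{(i,f_h(i)):i\in[N]\}$.

Call $(h,s,a)$ *correct* if $s\in G_h$ and $a=a_h^*$. A correct triple with $h<H-1$ leads to a uniform element of $G_{h+1}$. Every other triple leads to a uniform element of $\mathcal S$. The reward is $1$ for correct triples with $h=H-1$, and $0$ otherwise. This family has the stated structure. The *null MDP* has uniform transitions and zero rewards.

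Fix a deterministic algorithm that makes $q$ queries $(h,s,a)$, involving at most $q'$ distinct pairs at step $H-1$. Each query returns the reward and a next state. We claim that its transcripts under the random MDP and the null MDP have total variation distance at most
$$q'/A^H+2q^2/N.\tag{15}$$

Call a transcript *fresh* if the first coordinate of each returned state differs from those of all states previously queried or returned. A null transcript is fresh with probability at least $1-q^2/N$.

Call a query *on-path* if $a=a_h^*$ and either $(h,s)=(0,s_0)$ or $s$ was returned by an earlier on-path query at step $h-1$. In a fresh transcript, each pair queried at step $H-1$ is on-path for at most one $a^*$. Under the null MDP, the transcript is independent of $a^*$. So with probability at least $1-q^2/N-q'/A^H$, it is fresh and has no on-path query at step $H-1$.

Fix such a transcript and such an $a^*$, and let $k$ be the number of on-path queries. Consider the event that their $k$ answers lie in the corresponding sets $G_{h+1}$, and that every other state queried at a step $h\ge1$ lies outside $G_h$. By freshness, this event has probability at least $N^{-k}(1-q/N)$ over the functions $f_h$.

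On this event, the correct queries are exactly the on-path queries. The transcript then has probability $N^{-k}N^{-2(q-k)}$. Its total probability is thus at least $(1-q/N)N^{-2q}$, which is $1-q/N$ times its null probability. Summing over transcripts and averaging over $a^*$ proves (15). Averaging over random seeds extends it to randomized algorithms.

For part 1, consider the first $K_0=\min\{K,\lfloor A^{H-1}/4\rfloor\}$ episodes. They can be simulated with $q\le KH(Am+1)$ and $q'\le K_0A$. By (15), the agent sees no reward in them with probability at least $1/2$. No episode earns more than $1$, so the regret is at least $K_0/2$.

For part 2, the bound (15) is at most $1/8+1/32<1/3$. ∎

**Interpretation of Theorem 4:** In this family, every policy in $\Pi$ other than $a^*$ has value at most $H/N\le1/2$. Theorem 3 with $\epsilon=1/3$ therefore identifies $a^*$ exactly. With one copy per step, its total regret is $\mathrm{poly}(A,H,\log K)$. Classical regret stays linear for exponentially many episodes, even with many samples per step. Part 2 shows that Corollary 1 is an exponential query speedup.

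Coherence is essential here, because a dephased copy is just a classical sample. Corollary 1 uses the garbage-free oracle of Zhong et al. (2024) and Ambainis et al. (2025). It makes no claim about oracles with arbitrary garbage, such as those obtained by running a classical simulator reversibly.

Finally, a fixed number of copies does not give logarithmic *worst-case* regret, even in tabular MDPs. The following is the regret form of Hamoudi's (2021) observation that copies do not speed up mean estimation.

**Proposition 1.** *For $S=A=H=2$, every quantum agent receiving $m$ copies per step has $\mathrm{Regret}(V^*)\ge\frac1{16}\sqrt{K/(m+1)}$ on some MDP.*

*Proof.* Let $\mathcal S=\{0,1\}$, $r_0=0$ and $r_1(s,a)=s$. At step $0$, the first action leads from $s_0$ to state $1$ with probability $\frac12\pm t$, where $t=1/(4\sqrt{K(m+1)})$. All other transitions are uniform.

The whole interaction can be simulated from $K(m+1)$ copies of the corresponding superposition $\psi_\pm$. Since $\langle\psi_+,\psi_-\rangle^2=1-4t^2$, the two product states have trace distance at most $2t\sqrt{K(m+1)}=1/2$.

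In each episode, the probabilities of choosing the wrong action in the two MDPs therefore sum to at least $1/2$. Each wrong choice costs $t$, so one of the two MDPs has regret at least $Kt/4$. ∎

The logarithmic bound stated by Ganguly et al. (2023) thus cannot follow from a fixed number of copies alone. The mean estimator they invoke also needs the preparation unitary and its inverse.

## 7. Conclusion and Future Work

Copies of the next-state superposition can replace a known representation. With them, low rank alone gives polynomial sample complexity for agnostic policy learning and for planning, and both tasks are exponentially hard classically. The advantage requires only swap tests.

Three questions remain open. The polynomial (2) is large, and we do not know whether a constant number of copies per step suffices for all low-rank MDPs. We have not determined the optimal exponent of $K$ in the regret. It also remains to find the settings in which the optimistic selection can be carried out in polynomial time.
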